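# On the Largest Possible Gain from Color-Dependent Damping in the Additive Schwarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the damped additive Schwarz method, each of the $m$ colors of the subdomains carries a damping parameter, and these parameters sum to at most one. We determine how much can be gained by choosing them well. We consider two-obstacle problems for the Laplacian, linear elements on a uniform mesh of size $h$, and a fixed periodic pattern of colored subdomains. The tolerance in the discrete $L^2$ norm is fixed, the initial residual is bounded, and $h\to0$. For every such problem, a constant damping $\varrho$ needs $\kappa(\varrho)(1+O(h))$ times as many iterations as the projected Jacobi method. Here $\kappa(\varrho)$ is given by a minimization problem on one period and does not depend on the load or the obstacles. Our main result is a lower bound: asymptotically, no rule for changing the parameters during the iteration gains more than a factor $2$ over the best constant parameters, and these gain at most a factor $m/2$ over equal parameters. Both factors are sharp, simultaneously, for every $m$. For problems with only an upper obstacle and a subsolution as initial guess, we also obtain a version of the total bound $m$ on arbitrary decompositions.

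**Keywords:** domain decomposition methods; damped additive Schwarz method; subdomain coloring; variational inequalities; lower bounds; optimal damping

## 1. Introduction

Damped additive Schwarz iterations were analyzed in weighted max-norms in [1] for linear systems and in [2] for complementarity problems. Energy estimates for convex minimization can be found in [3,4]. An adaptive step size is studied in [5], and nonuniform weights appear in the randomized methods of [6]. These papers give upper bounds for the error.

Badea [7] assigns a parameter $\varrho_i$ to each of the $m$ colors, with $\sum_i\varrho_i\le1$. He obtains an error estimate that depends on $\min_i\varrho_i$ and is best for $\varrho_i=1/m$. He infers that a single damping constant should be faster than several, and supports this by experiments on an elasto-plastic torsion problem. Minimizing an upper bound, however, does not identify the fastest method. Nor does it show what can be gained by changing the parameters from one iteration to the next.

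More is known for linear equations. The Gauss–Seidel method is asymptotically twice as fast as the Jacobi method for consistently ordered matrices [8]. Relaxation was interpreted as time stepping in [9], and asymptotic rates of block iterations were computed in [10]. Additive and multiplicative methods are compared in [11,12], and optimal constant weights for additive preconditioners are studied in [13]. The contraction factor of a prescribed multiplicative sweep is given by the Xu–Zikatanov identity [14], recently extended to constrained quadratic problems in [15]. These results concern spectra or worst-case contraction factors. To our knowledge, there is no sharp lower bound that covers all damping sequences for an individual variational inequality.

In this paper, we prove such a bound for two-obstacle problems for the Laplacian, a class that contains the test problem of [7]. The decomposition repeats a fixed pattern of mesh cells, and $h\to0$ with a fixed tolerance and a bounded initial residual. Let $N_{\rm eq}$, $N_{\rm const}$ and $N_{\rm opt}$ be the numbers of iterations needed with equal parameters, with the best constant parameters, and with the best sequence of parameters. The last two choices may use full knowledge of the solution. We show that

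$$N_{\rm eq}\le\Big(\frac m2+O(h)\Big)N_{\rm const},\qquad N_{\rm const}\le\big(2+O(h)\big)N_{\rm opt},\tag{1}$$

and that neither constant can be reduced. Thus equal parameters are not the best constant ones in general. They are asymptotically the best for symmetric patterns, including the four-color pattern used in [7].

The paper is organized as follows. In Section 2, we compare Schwarz iterates with Jacobi iterates in an abstract framework. The use of successive exit times there comes from the stochastic interpretation of the Schwarz method by Lions [16]. We also bound the total gain, without periodicity, for a class of monotone iterations. In Section 3, we find the number of iterations in finite element spaces and prove (1). In Section 4, we show that (1) is sharp and examine the pattern of [7].

## 2. General Comparison Results

Let $Q$ be the transition matrix of a Markov chain $(X_k)$ on a countable set $\mathcal X$. Inequalities between functions are understood pointwise. We consider a map $J:\ell^\infty(\mathcal X)\to\ell^\infty(\mathcal X)$ and sets $O_1,\dots,O_m\subset\mathcal X$, and we write $\sigma_i=\min\{k\ge0:X_k\notin O_i\}$. In the next section, $J$ will be a projected Jacobi step and $O_i$ the set of nodes inside the subdomains of color $i$.

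**Assumption 1.** *For all bounded $v,w$, we have $Jv-Jw\le Q(v-w)^+$.*

In particular, $J$ preserves order and $|Jv-Jw|\le Q|v-w|$.

**Assumption 2.** *We have $\sup_x\mathbb E_x\sigma_i<\infty$ for $i=1,\dots,m$.*

Let $Q_i$ be the restriction of $Q$ to $O_i$. Then $\|Q_i^k\|_\infty=\sup_x\mathbb P_x(\sigma_i>k)\to0$. This gives a maximum principle: if $v$ is bounded, $v\le Qv$ in $O_i$ and $v\le0$ outside $O_i$, then $v\le0$.

Let $J_iv$ equal $Jv$ in $O_i$ and $v$ elsewhere. A power of $J_i$ is a contraction on the functions with prescribed values outside $O_i$. Hence $T_iv=\lim_kJ_i^kv$ exists, and it is the unique bounded function with

$$T_iv=JT_iv\ \text{ in }O_i,\qquad T_iv=v\ \text{ outside }O_i.\tag{2}$$

A *schedule* is any sequence $\varrho^n=(\varrho_1^n,\dots,\varrho_m^n)$, $n\ge0$, with $\varrho_i^n\ge0$ and $\sum_{i=1}^m\varrho_i^n\le1$.

**Algorithm 1.** *Given $u^0$ and a schedule, compute*

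$$u^{n+1}=u^n+\sum_{i=1}^m\varrho_i^n\,(T_iu^n-u^n),\qquad n\ge0.$$

By a *constant damping* we mean $\varrho^n=\varrho$ with all $\varrho_i>0$, which is the case studied in [7]. *Equal damping* means $\varrho_i=1/m$. Schedules of unit vectors give multiplicative methods, with one color per iteration. Any adaptive rule produces a schedule when it is run, so estimates that are uniform over schedules cover adaptive rules too.

Put $O_0=\emptyset$, $T_0=I$ and $\varrho_0^n=1-\sum_{i\ge1}\varrho_i^n$. We define a random time $\tau_n$ by running the chain in $n$ stages. The stages have independent random colors in $\{0,\dots,m\}$, with laws $\varrho^{n-1},\dots,\varrho^0$, in this order. A stage of color $i$ lasts until the chain is outside $O_i$, and may have length zero. Then $\tau_n$ is the total number of steps, and $\tau_0=0$. This time does not depend on $J$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and put $\omega=\|Ju^0-u^0\|_\infty$. For every schedule, all integers $n,k\ge0$ and all $x\in\mathcal X$,*

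$$|u^n(x)-J^ku^0(x)|\le\omega\,\mathbb E_x|\tau_n-k|.\tag{3}$$

**Proof.** Since $J$ is nonexpansive, $\|J^ku^0-u^0\|_\infty\le k\omega$. This is (3) for $n=0$.

Assume (3) for some $n$ and all $k$. Let $\tau_{n,i}$ be the duration of a stage of color $i$ followed by the $n$ stages that define $\tau_n$. The functions $D_k(x)=\mathbb E_x|\tau_{n,i}-k|$ are bounded by Assumption 2. Conditioning on the first step gives

$$D_0=QD_0+1,\qquad D_k=QD_{k-1}\quad(k\ge1)\qquad\text{in }O_i.$$

We claim that $v=T_iu^n$ satisfies

$$|v-J^ku^0|\le\omega D_k\qquad\text{for all }k\ge0.\tag{4}$$

Outside $O_i$, this is the induction hypothesis. In $O_i$, Equation (2) gives

$$|v-u^0|\le|Jv-Ju^0|+\omega\le Q|v-u^0|+\omega.$$

The maximum principle applied to $|v-u^0|-\omega D_0$ proves (4) for $k=0$. If (4) holds for $k-1$, then in $O_i$

$$|v-J^ku^0|\le Q|v-J^{k-1}u^0|\le\omega QD_{k-1}=\omega D_k.$$

This proves (4).

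Finally, $u^{n+1}=\sum_{i=0}^m\varrho_i^nT_iu^n$, and the law of $\tau_{n+1}$ is the same convex combination of the laws of $\tau_{n,i}$. Averaging (4) gives (3) for $n+1$. □

Under additional hypotheses, an arbitrary schedule can be compared directly with equal damping.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $J$ be concave. Suppose that $u^0\le Ju^0$ and $u^0\le u=Ju$. Let $u^n$ be produced by any schedule, and $\bar u^n$ by equal damping with the same initial guess. If $\gamma>0$ and $N\ge(1+\gamma)mn$, then*

$$0\le u-\bar u^N\le(u-u^n)+\exp\Big(-\frac{\gamma^2n}{2(1+\gamma)}\Big)(u-u^0).\tag{5}$$

**Proof.** The maps $J_i$ are concave and preserve order. The same therefore holds for $T_i$ and for $\bar T=\frac1m\sum_{i=1}^mT_i$.

The set $\mathcal S=\{v:v\le Jv\}$ is closed and convex. For $v\in\mathcal S$, we have $v\le J_iv\le Jv\le JJ_iv$, so $T_iv\in\mathcal S$ and $T_iv\ge v$. Thus $u^n\in\mathcal S$ and $u^n\le u^{n+1}$. Since $T_iu=u$, all iterates of both methods lie below $u$.

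The corrections $T_iu^k-u^k$ are nonnegative and $\varrho_i^k\le1$. Hence

$$\bar Tu^k\ge\Big(1-\frac1m\Big)u^k+\frac1m\,u^{k+1}.$$

By concavity and induction, $\bar u^N\ge\mathbb E\,u^b$, where $b$ is binomial with parameters $N$ and $1/m$. Consequently,

$$u-\bar u^N\le(u-u^n)+\mathbb P(b<n)\,(u-u^0).$$

Chernoff's bound $\mathbb P(b<n)\le\exp\big(-(N/m-n)^2/(2N/m)\big)$ now gives (5). □

## 3. Damping Schedules in Finite Element Spaces

Let $d\le3$ and let $1/h\ge2$ be an integer. We divide $(0,1)^d$ into cubes of side $h$, and each cube into the standard $d!$ simplices around a diagonal of fixed direction. Let $\Omega$ be the interior of any union of closed cubes of this mesh.

We label the node $hx$ by $x\in\mathbb Z^d$ and denote by $\mathcal N$ the set of nodes in $\Omega$. The linear finite element space $V\subset H_0^1(\Omega)$ is identified with the functions on $\mathbb Z^d$ that vanish outside $\mathcal N$. We use the norm

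$$\|v\|_h=\Big(h^d\sum_xv(x)^2\Big)^{1/2}\le\|v\|_\infty.$$

For $f\in L^\infty(\Omega)$ and a nonempty set $K=\{v\in V:\varphi\le v\le\psi\text{ on }\mathcal N\}$, consider

$$u\in K:\quad\int_\Omega\nabla u\cdot\nabla(v-u)\ge\int_\Omega f(v-u)\quad\text{for all }v\in K.\tag{6}$$

No regularity is required of the obstacles, and they may be infinite.

Let $Q$ be the average over the $2d$ nearest neighbors in $\mathbb Z^d$. The stiffness matrix is the restriction of $2dh^{d-2}(I-Q)$ to $\mathcal N$. With $\phi_x$ the nodal basis functions, the projected Jacobi step is

$$Jv=\min\{\psi,\max\{\varphi,Qv+g\}\}\ \text{ on }\mathcal N,\qquad g(x)=\frac{h^{2-d}}{2d}\int_\Omega f\phi_x,$$

and $Jv=0$ elsewhere. It satisfies Assumption 1, and $Ju=u$.

Let $O_i$ be the set of nodes interior to a subdomain of color $i$, and let $V_i=\{v\in V:v=0\text{ outside }O_i\}$. A convex quadratic function is minimal on a box exactly when it is minimal in each coordinate. By (2), for $v\in K$ the function $T_iv$ is therefore the energy minimizer over $(v+V_i)\cap K$. Thus Algorithm 1 with constant damping is Algorithm 2 of [7].

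**Remark 1.** Theorem 2 applies to every decomposition of $\Omega$ when $\varphi=-\infty$ and $u^0\le Ju^0$, since $J^ku^0$ then increases to $u$. It also covers the torsion problem of [7] started from $u^0=0$. There $f\ge0$ and $\varphi\le0\le\psi$, so removing the lower obstacle changes neither the solution nor the iterates.

A *pattern* consists of an integer $L$ and nonempty proper subsets $O_1,\dots,O_m$ of $\mathbb Z^d$ that cover $\mathbb Z^d$ and are invariant under $L\mathbb Z^d$. The pattern is kept fixed as $h\to0$, so the number of subdomains grows. From any node, the walk leaves $O_i$ within $dL$ steps with probability at least $(2d)^{-dL}$. Hence each moment of $\sigma_i$ is bounded uniformly in the starting point, and Assumption 2 holds.

Let $W$ be the space of $L\mathbb Z^d$-periodic functions on $\mathbb Z^d$, and let $W_i$ consist of those vanishing outside $O_i$. We denote the mean over a period by $\langle v\rangle$ and put

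$$a(v,w)=\langle w\,(I-Q)v\rangle=\frac1{2dL^d}\sum_e\nabla_ev\,\nabla_ew,\qquad|v|_a=a(v,v)^{1/2}.$$

Here $e$ runs over the $dL^d$ nearest-neighbor edges of one period, and $\nabla_e$ is the difference along $e$. The seminorm $|\cdot|_a$ vanishes only on constants, so it is a norm on each $W_i$.

A *unity partition* is a family $\theta_i\in W_i$ with $\sum_i\theta_i=1$. Minimizing over unity partitions, we define

$$\kappa(\varrho)=\min_\theta\sum_{i=1}^m\frac{|\theta_i|_a^2}{\varrho_i},\qquad\kappa_*=\min_\theta\Big(\sum_{i=1}^m|\theta_i|_a\Big)^2>0.\tag{7}$$

The first expression is the usual weighted splitting norm [11], squared and evaluated at the constant function. By the Cauchy–Schwarz inequality, $\kappa_*$ is the infimum of $\kappa(\varrho)$ over constant dampings. We write $\kappa_{\rm eq}=\kappa(1/m,\dots,1/m)$.

For a tolerance $\eta>0$, let

$$N=\inf\{n:\|u^n-u\|_h\le\eta\},\qquad N_J=\min\{k:\|J^ku^0-u\|_h\le\eta\}.$$

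The number $N_J$ depends neither on the pattern nor on the schedule.

**Theorem 3.** *Fix a pattern and numbers $M,\eta>0$. There exist $C,h_0>0$, depending only on these, with the following property. Let $h\le h_0$, and consider any problem (6) and any $u^0\in K$ such that*

$$\|Ju^0-u^0\|_\infty\le Mh^2,\qquad\|u^0-u\|_h\ge2\eta.\tag{8}$$

*Then $C^{-1}h^{-2}\le N_J\le Ch^{-2}$, and*

*(i) for every constant damping $\varrho$,*

$$(1-Ch)\,\kappa(\varrho)N_J\le N\le(1+Ch)\,\kappa(\varrho)N_J;$$

*(ii) for every schedule,*

$$N\ge(1-Ch)\,\frac{\kappa_*}2\,N_J;$$

*(iii) $\kappa_{\rm eq}\le\frac m2\kappa_*$. Moreover, $\kappa_{\rm eq}=\kappa_*$ if a group of translations permutes the sets $O_i$ transitively.*

The first condition in (8) holds, for example, if $u^0=0\in K$ and $\|f\|_\infty\le2dM$. The theorem implies (1).

The proof uses three lemmas about

$$z^n(x)=\mathbb E_x\tau_n,\qquad t_n=\langle z^n\rangle.$$

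The number $t_n$ measures how many Jacobi steps are represented by $n$ Schwarz iterations.

For $z\in W$, put $S_iz(x)=\mathbb E_x[\sigma_i+z(X_{\sigma_i})]$. This function equals $z$ outside $O_i$ and satisfies $(I-Q)S_iz=1$ in $O_i$. Equivalently, it minimizes

$$\Phi(y)=\tfrac12|y|_a^2-\langle y\rangle$$

over $z+W_i$. In particular,

$$a(S_iz,v)=\langle v\rangle\quad(v\in W_i),\qquad\Phi(S_iz)=\Phi(z)-\tfrac12|S_iz-z|_a^2.\tag{9}$$

Conditioning on the first stage gives

$$z^0=0,\qquad z^{n+1}=z^n+\sum_{i=1}^m\varrho_i^n\zeta_i^n,\qquad\zeta_i^n=S_iz^n-z^n\in W_i.\tag{10}$$

**Lemma 1.** *There are constants $B,C$, depending only on the pattern, such that for every schedule and every $n$,*

$$\|z^n-t_n\|_\infty\le B,\qquad0\le t_{n+1}-t_n\le B,\tag{11}$$

$$\|u^n-J^{\lfloor t_n\rfloor}u^0\|_\infty\le C\omega\,(1+\sqrt{t_n}).\tag{12}$$

**Proof.** Put $r^n=1-(I-Q)z^n$, so that $r^0=1$. Suppose that $r^n\ge0$. Since $(I-Q)\zeta_i^n=r^n$ in $O_i$, the maximum principle gives $\zeta_i^n\ge0$. The function $1-(I-Q)S_iz^n$ is zero in $O_i$ and equals $r^n+Q\zeta_i^n\ge0$ elsewhere. Taking the convex combination in (10), we get $r^{n+1}\ge0$.

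As $\langle r^n\rangle=1$, it follows that $0\le r^n\le L^d$ for all $n$. The operator $I-Q$ is invertible on periodic functions of mean zero, which gives the first bound in (11). The second follows from $0\le\zeta_i^n(x)\le L^d\,\mathbb E_x\sigma_i$.

We next estimate the variance of $\tau_n$. Let $s_j$ be the elapsed time and $Y_j$ the position after $j$ stages. By (10),

$$R_j=s_j+z^{n-j}(Y_j),\qquad0\le j\le n,$$

is a martingale with $R_0=z^n(x)$ and $R_n=\tau_n$. Its increment $R_{j+1}-R_j$ equals $\xi$ minus the conditional mean of $\xi$, where

$$\xi=\sigma+z^{n-j-1}(Y_{j+1})-z^{n-j-1}(Y_j),\qquad\sigma=s_{j+1}-s_j.$$

If $\sigma=0$, then $\xi=0$. Otherwise $\sigma\ge1$, and (11) gives $|\xi|\le(1+2B)\sigma$.

We also have $\mathbb E_y\sigma_i^2\le C\,\mathbb E_y\sigma_i$ for all $y$ and $i$. Indeed, both sides vanish outside $O_i$, while $\mathbb E_y\sigma_i\ge1$ inside. Summing the variances of the increments gives

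$$\operatorname{Var}_x\tau_n\le C\,\mathbb E_x\tau_n\le C(t_n+B).$$

Thus $\mathbb E_x|\tau_n-\lfloor t_n\rfloor|\le\sqrt{C(t_n+B)}+B+1$, and (12) follows from Theorem 1. □

**Lemma 2.** *For every constant damping,*

$$|t_n-n/\kappa(\varrho)|\le B.\tag{13}$$

*For every schedule, with $C$ depending only on the pattern,*

$$t_n\le\frac{2n}{\kappa_*}+C.\tag{14}$$

**Proof.** Define $G_i:W\to W_i$ by $a(G_ir,v)=\langle rv\rangle$ for $v\in W_i$. For a constant damping, $G=\sum_i\varrho_iG_i$ is symmetric with respect to $\langle vw\rangle$. It is positive definite because the sets $O_i$ cover $\mathbb Z^d$.

By the Lagrange multiplier rule, the minimizer defining $\kappa=\kappa(\varrho)$ has the form $\theta_i=\varrho_iG_i\mu$ for some $\mu\in W$. Hence $G\mu=1$ and $\kappa=\sum_i\langle\mu\theta_i\rangle=\langle\mu\rangle$. Since $z^{n+1}-z^n=Gr^n$, we obtain

$$\langle\mu(z^{n+1}-z^n)\rangle=\langle r^nG\mu\rangle=1.$$

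Therefore $\langle\mu z^n\rangle=n$, and (11) shows that $z^n/n\to1/\kappa$. Applying $G^{-1}$, we find

$$\frac\mu\kappa=\lim_{n\to\infty}\frac1n\sum_{k<n}r^k\ge0.$$

It follows that $|n-\kappa t_n|=|\langle\mu(z^n-t_n)\rangle|\le B\kappa$, which is (13).

Now take any schedule. The convexity of $\Phi$ and (9) give

$$\Phi(z^{k+1})\le\Phi(z^k)-\frac12\sum_i\varrho_i^k|\zeta_i^k|_a^2.$$

Since $\Phi(z^0)=0$ and $\Phi(z^n)\ge-t_n$, we get

$$\sum_{k<n}\sum_i\varrho_i^k|\zeta_i^k|_a^2\le2t_n.$$

The total corrections $Z_i=\sum_{k<n}\varrho_i^k\zeta_i^k\in W_i$ sum to $z^n$. By the Cauchy–Schwarz inequality,

$$\sum_i|Z_i|_a\le\sum_{k<n}\sum_i\varrho_i^k|\zeta_i^k|_a\le\sqrt{2nt_n}.$$

Fix a unity partition $\theta$. The functions $Z_i+(t_n-z^n)\theta_i$ belong to $W_i$ and sum to the constant $t_n$. In view of (7) and (11),

$$t_n\sqrt{\kappa_*}\le\sqrt{2nt_n}+C.$$

Since $\sqrt{2nt_n/\kappa_*}\le n/\kappa_*+t_n/2$, this proves (14). □

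**Lemma 3.** *Assume (8). There are $C,h_0>0$, depending only on the pattern, $M$ and $\eta$, such that for $h\le h_0$ we have $C^{-1}h^{-2}\le N_J\le Ch^{-2}$. Moreover, $N$ is finite if $t_n\to\infty$, and whenever $N$ is finite,*

$$|t_N-N_J|\le C/h.\tag{15}$$

**Proof.** Put $e_k=\|J^ku^0-u\|_h$. The restriction of $Q$ to the interior nodes of the unit cube has Euclidean norm $\cos\pi h\le1-4h^2$. Assumption 1 therefore gives

$$e_{k+1}\le(1-4h^2)e_k.\tag{16}$$

We also have $e_k-e_{k+1}\le\|J^{k+1}u^0-J^ku^0\|_\infty\le Mh^2$. These two bounds imply $e_0\le M/4$ and

$$\frac\eta{Mh^2}\le N_J\le1+\frac1{4h^2}\ln\frac M{4\eta}.$$

By (12), there is thus a constant $C_1$ such that

$$\big|\,\|u^n-u\|_h-e_{\lfloor t_n\rfloor}\big|\le C_1h\qquad\text{whenever }t_n\le2N_J.\tag{17}$$

Let $D=\lceil C_1/(2\eta h)\rceil$. For small $h$, we have $4h^2D\le1$ and $D+B\le N_J$.

For $k<N_J$, inequality (16) gives $e_k-e_{k+1}>4h^2\eta$. Hence

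$$e_k>\eta+4h^2\eta D\ge\eta+C_1h\qquad\text{for }k\le N_J-1-D.$$

By (17), the tolerance is not reached while $t_n<N_J-D$.

For $k\ge N_J+D$, inequality (16) gives

$$e_k\le\frac\eta{1+4h^2D}\le\eta(1-2h^2D)\le\eta-C_1h.$$

The first $n$ with $t_n\ge N_J+D$, if there is one, satisfies $t_n\le N_J+D+B\le2N_J$. By (17), $N\le n$. Since $t_n$ is nondecreasing, (15) follows. □

**Proof of Theorem 3.** By Lemma 3, $t_N=(1+O(h))N_J$ whenever $N$ is finite. Then (13) gives (i), and (14) gives (ii).

For (iii), let $\theta$ attain $\kappa_*$ and put $b_i=|\theta_i|_a$. Since $\theta_i=1-\sum_{j\ne i}\theta_j$ and $|1|_a=0$, we have $b_i\le\frac12\sum_jb_j$. Consequently,

$$\kappa_{\rm eq}\le m\sum_ib_i^2\le\frac m2\Big(\sum_ib_i\Big)^2=\frac m2\,\kappa_*.$$

The function $\kappa$ is convex, because $|\theta_i|_a^2/\varrho_i$ is jointly convex in $(\theta_i,\varrho_i)$. It is nonincreasing in each parameter and invariant under the permutations of colors induced by translations. If these permutations act transitively, averaging over them gives $\kappa(\varrho)\ge\kappa_{\rm eq}$. □

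**Remark 2.** (1) For a fixed pattern, the overlap $\delta$ is proportional to $h$. Theorem 3 shows that the order $\delta^{-2}$ in the estimate of [7] is attained for every problem satisfying (8), and that no schedule lowers it. The constant (16) of [7] contains $(\min_i\varrho_i)^{-2}$. The actual dependence is $\kappa(\varrho)$, which is at most $\kappa_{\rm eq}/(m\min_i\varrho_i)$.

(2) We count iterations, that is, rounds of simultaneous local solves. The condition $\sum_i\varrho_i^n\le1$, which keeps the iterates in $K$, is essential to the argument. The theorem makes no claim about over-relaxation, momentum or coarse spaces.

## 4. Examples and Sharpness

We first estimate the speed of periodic multiplicative schedules. Let $w=(i_1,\dots,i_p)$ be a word containing every color. Its schedule repeats the unit vectors with indices $i_1,\dots,i_p$.

Take $\vartheta_j\in W_{i_j}$ with $\sum_{j=1}^p\vartheta_j=1$ and, as in [14], form the tail sums $\Theta_j=\sum_{k\ge j}\vartheta_k$. For an edge $e$, let $p_e$ be the number of indices $j$ for which $e$ has an endpoint in $O_{i_j}$, and put

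$$o_e=\max_j\nabla_e\Theta_j-\min_j\nabla_e\Theta_j.$$

**Lemma 4.** *There is $\kappa_w>0$, depending only on the pattern and $w$, such that under (8) the schedule of $w$ needs $N=(1+O(h))\kappa_wN_J$ iterations. For every choice of the functions $\vartheta_j$,*

$$\kappa_w\le\frac p2\cdot\frac1{2dL^d}\sum_ep_e\,o_e^2.\tag{18}$$

**Proof.** The affine maps $S_i$ commute with the addition of constants. On $W/\mathbb R$, the linear part of $S_i$ is the $a$-orthogonal projection onto the orthogonal complement of $W_i$. A vector fixed by a product of orthogonal projections is fixed by each of them. Since $\sum_iW_i=W$, the linear part of $S_{i_p}\cdots S_{i_1}$ has no nonzero fixed vector in $W/\mathbb R$.

This affine map therefore has a fixed point modulo constants. In other words, there are $y_0\in W$ and $c\in\mathbb R$ such that $y_j=S_{i_j}y_{j-1}$ satisfies $y_p=y_0+c$. Put $\zeta_j=y_j-y_{j-1}$. By (9),

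$$\sum_j|\zeta_j|_a^2=2\big(\Phi(y_0)-\Phi(y_p)\big)=2c.$$

Using (9) again, together with $a(y_0,1)=0$, we get

$$1=\sum_j\langle\vartheta_j\rangle=\sum_ja(y_j-y_0,\vartheta_j)=\sum_ja(\zeta_j,\Theta_j).$$

On each edge, $\sum_j\nabla_e\zeta_j=0$, and at most $p_e$ terms of this sum are nonzero. We may thus subtract from the numbers $\nabla_e\Theta_j$ the midpoint of their range. The Cauchy–Schwarz inequality then gives

$$1\le2c\cdot\frac1{2dL^d}\sum_e\frac{p_eo_e^2}4.$$

Hence $c>0$, and $\kappa_w=p/c$ satisfies (18).

Each $S_i$ is nonexpansive in the maximum norm, so $\|z^{kp}-y_0-kc\|_\infty\le\|y_0\|_\infty$. Together with (11), this gives $t_n=n/\kappa_w+O(1)$. Lemma 3 completes the proof. □

**Theorem 4.** *Let $d=2$, $m\ge2$ and $\gamma>0$. There is a pattern with $m$ colors such that, for fixed $M,\eta$, all sufficiently small $h$ and every problem satisfying (8),*

$$N_{\rm eq}\ge\Big(\frac m2-\gamma\Big)N_{\rm const},\qquad N_{\rm const}\ge(2-\gamma)N_{\rm opt}.$$

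*For $m\ge3$, its subdomains are rectangles that cannot be colored with fewer than $m$ colors.*

**Proof.** For $m=2$, any pattern will do, for example alternating overlapping strips. Since $\theta_2=1-\theta_1$, we have $\kappa(\varrho)=b\,(1/\varrho_1+1/\varrho_2)$ with $b=\min_\theta|\theta_1|_a^2$. Thus $\kappa_{\rm eq}=\kappa_*=4b$, while (18) gives $\kappa_{(1,2)}\le2b$. The claim follows from Theorem 3 and Lemma 4.

Let $m\ge3$, fix an integer $\ell\ge1$, and take $L>2m\ell$. In mesh units, the subdomains are the $L\mathbb Z^2$-translates of

- the square $(0,L)^2$, with color $1$;
- the rectangles $(\ell,L-\ell)\times(-\ell,\ell)$ and $(-\ell,\ell)\times(\ell,L-\ell)$, with color $2$;
- the square $\big(-(i-1)\ell,(i-1)\ell\big)^2$, with color $i$, for $3\le i\le m$.

They cover the plane, and subdomains of the same color are disjoint. The point $(3\ell/2,\ell/2)$ belongs to $m$ of them, so $m$ colors are needed. We call the lines $x_1\in L\mathbb Z$ and $x_2\in L\mathbb Z$ interfaces, and let $L\to\infty$ with $m$ and $\ell$ fixed.

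*Equal damping.* Consider a mesh segment of length $2\ell$, centered on an interface and perpendicular to it, whose center is at distance at least $m\ell$ from $L\mathbb Z^2$. Every unity partition has $(\theta_1,\theta_2)=(0,1)$ at the center and $(1,0)$ at both ends. The segment therefore contributes at least $2/\ell$ to $\sum_e(\nabla_e\theta_i)^2$ for $i=1,2$. There are at least $2(L-2m\ell)$ such segments in a period, and they share no edges. Hence

$$\kappa_{\rm eq}\ge\frac{2m}{\ell L}\Big(1-\frac{2m\ell}L\Big).\tag{19}$$

*Constant damping.* Let $\Delta(x)$ be the distance from $x$ to the interfaces. Take $\theta_3$ to be the indicator of $O_3$, take $\theta_i=0$ for $i>3$, and put

$$\theta_2=(1-\theta_3)(1-\Delta/\ell)^+,\qquad\theta_1=1-\theta_2-\theta_3.$$

This is a unity partition with values in $[0,1]$. Only $O(1)$ edges per period meet $O_3\cup\dots\cup O_m$. Thus $|\theta_3|_a^2=O(L^{-2})$, and $|\theta_i|_a^2=1/(\ell L)+O(L^{-2})$ for $i=1,2$. It follows that $\kappa_*\le(4+o(1))/(\ell L)$. Combining this with (19) and Theorem 3(iii), we obtain

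$$\ell L\,\kappa_{\rm eq}\to2m,\qquad\ell L\,\kappa_*\to4.\tag{20}$$

*Variable damping.* Fix an integer $q\ge1$. Let $w$ consist of $q$ copies of $(1,2)$ followed by $3,\dots,m$, so that $p=2q+m-2$. We assign $\theta_1/q$ to each letter $1$, $\theta_2/q$ to each letter $2$, and $\theta_i$ to the letter $i\ge3$.

On edges that do not meet $O_3\cup\dots\cup O_m$, we have $\nabla_e\theta_1=-\nabla_e\theta_2$. There $o_e=|\nabla_e\theta_2|/q$ and $p_e\le2q$. On the remaining $O(1)$ edges, $o_e\le2$ and $p_e\le p$. Inequality (18) gives

$$\limsup_{L\to\infty}\ell L\,\kappa_w\le\frac pq=2+\frac{m-2}q.\tag{21}$$

By (20) and (21), choosing first $q$ and then $L$ large gives $\kappa_{\rm eq}/\kappa_*>m/2-\gamma$ and $\kappa_*/\kappa_w>2-\gamma$. Theorem 3(i) is uniform in $\varrho$, so $N_{\rm const}=(1+O(h))\kappa_*N_J$. Together with Lemma 4, this proves the theorem. □

**Remark 3.** For $m>3$, the example contains nested squares, which serve to force $m$ colors. For $m=3$, it is the familiar decomposition into interior, edge and vertex subdomains, none of which can be removed. Equal damping then needs almost $3/2$ times as many iterations as the best constant damping when $L/\ell$ is large.

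Finally, we consider the four-color pattern of the experiments in [7]. Let $1\le\ell\le H$ be integers and $L=2H$. For $\alpha,\beta\in\{0,1\}$, put

$$I_\alpha=\{x\in\mathbb Z:\alpha H<x<(\alpha+1)H+\ell\}+2H\mathbb Z,\qquad O_{\alpha\beta}=I_\alpha\times I_\beta.$$

The subdomains are squares of side $(H+\ell)h$ with overlap $\ell h$.

**Proposition 1.** *For this pattern, $\kappa_{\rm eq}=\kappa_*$. With $\varepsilon=(\ell-1)/H$, every constant damping satisfies*

$$\frac{1-\varepsilon}{4\ell H}\sum_{i=1}^4\frac1{\varrho_i}\ \le\ \kappa(\varrho)\ \le\ \frac1{4\ell H}\sum_{i=1}^4\frac1{\varrho_i}.\tag{22}$$

*If $w$ contains each color once, then $\kappa_w\le\dfrac{1+\varepsilon}{1-\varepsilon}\cdot\dfrac{\kappa_{\rm eq}}2$.*

**Proof.** The translations in $H\mathbb Z^2$ permute the colors transitively, so $\kappa_{\rm eq}=\kappa_*$.

In a period, there are $H(1-\varepsilon)$ rows whose ordinate belongs to $I_\beta$ but not to $I_{1-\beta}$. In each of them, every unity partition has $\theta_{\alpha\beta}$ passing between $0$ and $1$ on two disjoint sets of $\ell$ edges. The columns give the same contribution. Hence

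$$|\theta_{\alpha\beta}|_a^2\ge\frac{2H(1-\varepsilon)(2/\ell)}{16H^2}=\frac{1-\varepsilon}{4\ell H},$$

which is the lower bound in (22).

Let $\chi_0$ be the $2H$-periodic function that equals $1$ on $[\ell,H]$, equals $0$ on $[H+\ell,2H]$, and is linear on the two remaining intervals. Put $\chi_1=1-\chi_0$ and $\theta_{\alpha\beta}(x)=\chi_\alpha(x_1)\chi_\beta(x_2)$. Over a period, $\sum(\nabla\chi_\alpha)^2=2/\ell$ and $\sum\chi_\beta^2\le\sum\chi_\beta=H$. Thus $|\theta_{\alpha\beta}|_a^2\le1/(4\ell H)$, which is the upper bound.

We use the same functions in (18). Their differences along an edge sum to zero, so on a horizontal edge

$$o_e\le\frac12\sum_{\alpha,\beta}|\nabla_e\theta_{\alpha\beta}|=|\nabla_e\chi_0|.$$

We have $p_e\le2$ in $2H(1-\varepsilon)$ rows and $p_e\le4$ in the other $2H\varepsilon$ rows. Adding the vertical edges gives $\sum_ep_eo_e^2\le16H(1+\varepsilon)/\ell$. Hence $\kappa_w\le2(1+\varepsilon)/(\ell H)$, while $\kappa_{\rm eq}\ge4(1-\varepsilon)/(\ell H)$ by (22). □

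For this pattern, under the assumptions of Theorem 3, the choice $\varrho_i=1/4$ of [7] is therefore asymptotically the best constant one. No schedule improves it asymptotically by more than a factor $2$, and visiting the colors in turn approaches this factor for thin overlaps.

Estimate (22) can also be compared with Table 1 of [7], where $H=8$ and $\ell=4$. Nine rows of that table satisfy $\sum_i\varrho_i\le1$, and their iteration counts range from $275$ to $451$. After division by $\sum_i1/\varrho_i$, all nine lie between $17.1$ and $18.2$. This agreement is only an illustration, since those experiments use a single mesh, another stopping rule, and a decomposition that differs from ours at the boundary.

## References

1. Frommer, A.; Szyld, D.B. Weighted max norms, splittings, and overlapping additive Schwarz iterations. *Numer. Math.* **1999**, *83*, 259–278.
2. Zeng, J.-P.; Li, D.-H.; Fukushima, M. Weighted max-norm estimate of additive Schwarz iteration scheme for solving linear complementarity problems. *J. Comput. Appl. Math.* **2001**, *131*, 1–14.
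3. Badea, L. An additive Schwarz method for the constrained minimization of functionals in reflexive Banach spaces. In *Domain Decomposition Methods in Science and Engineering XVII*; Springer: Berlin/Heidelberg, Germany, 2008; pp. 427–434.
4. Park, J. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.* **2020**, *58*, 1495–1530.
5. Park, J. Additive Schwarz methods for convex optimization with backtracking. arXiv:2110.07172.
6. Jiang, B.; Park, J.; Xu, J. Randomized subspace correction methods for convex optimization. arXiv:2507.01415.
7. Badea, L. On the convergence of the damped additive Schwarz methods and the subdomain coloring. *Math. Comput. Appl.* **2022**, *27*, 59.
8. Young, D. Iterative methods for solving partial difference equations of elliptic type. *Trans. Am. Math. Soc.* **1954**, *76*, 92–111.
9. Garabedian, P.R. Estimation of the relaxation factor for small mesh size. *Math. Tables Other Aids Comput.* **1956**, *10*, 183–185.
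10. Parter, S.V.; Steuerwalt, M. Block iterative methods for elliptic and parabolic difference equations. *SIAM J. Numer. Anal.* **1982**, *19*, 1173–1195.
11. Griebel, M.; Oswald, P. On the abstract theory of additive and multiplicative Schwarz algorithms. *Numer. Math.* **1995**, *70*, 163–180.
12. Zikatanov, L.T. Two-sided bounds on the convergence rate of two-level methods. *Numer. Linear Algebra Appl.* **2008**, *15*, 439–454.
13. Griebel, M.; Hullmann, A.; Oswald, P. Optimal scaling parameters for sparse grid discretizations. *Numer. Linear Algebra Appl.* **2015**, *22*, 76–100.
14. Xu, J.; Zikatanov, L. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Am. Math. Soc.* **2002**, *15*, 573–597.
15. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630.
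16. Lions, P.-L. On the Schwarz alternating method II: Stochastic interpretation and order properties. In *Domain Decomposition Methods*; SIAM: Philadelphia, PA, USA, 1989; pp. 47–70.
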